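# A Simpler Proof of the Error Bounds for Frequent Directions via Block Krylov Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming algorithm r-BKIFD of Wang, Yi, Liao and Wang compresses each batch of a matrix by Block Krylov Iteration and merges the results by Frequent Directions. Its covariance error bound was derived from a structural theorem on block Krylov spaces, the Frequent Directions guarantee and the matrix Bernstein inequality. This paper gives a direct proof that uses none of these results. A trace argument reduces the matrix error to a sum of scalars, one per batch, and each scalar is bounded by exhibiting explicit vectors in the Krylov space. The proof covers Gaussian and CountSketch starting matrices, keeps the stated success probabilities, and gives a smaller error bound. It also shows that the singular value gap assumption is unnecessary.

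**Index Terms.** Frequent Directions, Block Krylov Iteration, covariance error, matrix sketching, gap-free analysis.

## I. Introduction

Low-rank approximation of a large matrix $A$ is often computed from a sketch, a matrix $B$ with few rows such that $B^TB\approx A^TA$. When the rows of $A$ arrive in a stream, Frequent Directions (FD) [2], [3] maintains such a sketch through repeated singular value decompositions. To reduce their number, Wang, Yi, Liao and Wang [1] first compress each batch of rows by randomized Block Krylov Iteration. Their main result, [1, Theorem 1], bounds $\|A^TA-B^TB\|_2$ for Gaussian starting matrices, and [1, Theorem 2] is its CountSketch counterpart.

The proof in [1] treats the two stages separately. It bounds each compression error by results of Drineas et al. [7], adds these errors by the matrix Bernstein inequality, and then invokes the FD guarantee. It also leaves a difficulty open. The theorems assume a singular value gap for $A$, whereas the proof uses that gap for every batch. Batches need not inherit it: take $A_{(1)}=I_d$ and $A_{(2)}=10\,\mathrm{diag}(I_\ell,0)$.

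We account for both stages in a single trace inequality. The contributions are as follows.

1. We prove both theorems of [1] directly. Apart from textbook linear algebra, the only cited inequalities are Hoeffding's scalar inequality and the standard estimate for the extreme singular values of a Gaussian matrix.
2. No gap is assumed, either for $A$ or for its batches. If the batch gaps used in [1] are granted, the proof reduces to our first two lemmas and a union bound (Remark 1).
3. The bounds improve. The exponent $\min\{\sqrt\gamma,1\}$ becomes $1$, and the terms in $\log d$ disappear.

**Notations.** Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are in decreasing order, and are zero for indices beyond the dimension. We write $A_k$ for a best rank-$k$ approximation, $\dagger$ for the pseudoinverse, $e_j$ for a coordinate vector, and $x_+=\max\{x,0\}$. The integers $0\le k<\ell<d$, $m\ge\ell$ and $q\ge0$ are fixed, and

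$$\sigma=\|A-A_\ell\|_2,\qquad \Delta_k=\frac{\|A-A_k\|_F^2}{\ell-k},\qquad \nu=2q+1 .$$

## II. Related Work

### A. Randomized Sketching Techniques

A Gaussian matrix $X\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1)$ entries; see [10] for its use in low-rank approximation. A CountSketch matrix has independent rows, each containing one random sign in a uniformly random position. We use the second moment calculation for CountSketch due to Nelson and Nguyen [11] and Meng and Mahoney [12], and repeat it in the Appendix.

### B. Frequent Directions

FD has covariance error at most $\Delta_k$ [3]. Liberty [4] gave a very short proof based on the fact that each shrinkage removes a matrix whose top $\ell$ eigenvalues are equal. Our Lemma 1 extends his argument to removed matrices with arbitrary spectra. Ghashami, Liberty and Phillips [5] had earlier charged randomized compression errors to lost Frobenius mass. They obtained a gap-free bound for a different algorithm, with $6\ell/41$ in place of $\ell$.

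### C. Block Krylov Iteration

Musco and Musco [6] obtained gap-free bounds by using Chebyshev polynomials to amplify the singular values above a threshold. Our Lemmas 2 and 3 follow this idea. They are short variants of the estimates in [6], [7] and of Gu's passage from Frobenius to spectral error [8].

Meyer, Musco and Musco [13] use the first Krylov steps to simulate a larger starting block, and Shao [14] studies this by interpolation with matrix polynomials. Further bounds appear in [15], [16]. Our Lemma 5 uses the degree-one case of these ideas, together with the familiar device of conditioning on all Gaussian rows but one. No theorem from these works is assumed.

## III. The Algorithm

Let $A=[A_{(1)};\dots;A_{(s)}]\in\mathbb R^{n\times d}$. For $i=1,\dots,s$, r-BKIFD [1, Algorithm 4] processes $C=A_{(i)}$ as follows.

1. Draw a fresh random matrix $X\in\mathbb R^{d\times m}$. Compute a matrix $Q$ with orthonormal columns whose range contains
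$$\mathcal K=\operatorname{range}[CX,\ (CC^T)CX,\ \dots,\ (CC^T)^qCX].$$
2. Let $\bar U$ consist of the top $\ell$ left singular vectors of $Q^TC$, padded with zero columns if there are fewer than $\ell$. Set $Z=Q\bar U$ and $P_i=Z^TC$.
3. If $i=1$, set $B_1=P_1$. Otherwise compute the SVD $[B_{i-1};P_i]=\hat U\Sigma\hat V^T$, and let $B_i$ be the first $\ell-1$ rows of $(\Sigma^2-\Sigma_{\ell\ell}^2I)_+^{1/2}\hat V^T$.

The output is $B=B_s$. The Gaussian and CountSketch versions are called GA-BKIFD and CS-BKIFD.

## IV. Error Bounds

We begin with three deterministic lemmas. All proofs not given here are in the Appendix. For each batch put

$$M_i=A_{(i)}^TA_{(i)}-P_i^TP_i,\qquad \mu_i=\|M_i\|_2,\qquad b_i=\sigma_{2\ell}(A_{(i)})^2 .$$

**Lemma 1 (Reduction to scalars).** *The matrix $A^TA-B^TB$ is positive semidefinite, and*

$$\|A^TA-B^TB\|_2\le\Delta_k+\sum_{i=1}^s(\mu_i-b_i).$$

The subtracted term $b_i$ replaces the gap assumption. When it is large, it pays for slow convergence of the Krylov iteration. When it is small, the spectrum of the batch decays and the iteration converges quickly.

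Now fix a batch $C$ and drop the index $i$. Write $C^TC=V\Lambda V^T$, where $V=[v_1,\dots,v_d]$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Set $G=V^TX$, and let $T_a$ denote the Chebyshev polynomial of degree $a$.

**Lemma 2 (Error of one batch).**

*(a) For $0\le r\le\ell$,*
$$\mu\le\lambda_{r+1}+\sum_{j\le r}\operatorname{dist}(Cv_j,\mathcal K)^2 .$$

*(b) Let $j\le N\le d$, let $h\in\{0,1\}$ with $h\le q$, and let $c>0$ satisfy $\lambda_{N+1}\le c^2\le\lambda_j$. If $w\in\operatorname{range}[G,\Lambda^hG]$ agrees with $e_j$ in its first $N$ coordinates, then*
$$\operatorname{dist}(Cv_j,\mathcal K)\le\frac{\sqrt{\lambda_j}}{T_{\nu-2h}(\sqrt{\lambda_j}/c)}\,\|w-e_j\|_2 .$$

The starting matrix enters the bounds through two numbers, which depend on a parameter $\varepsilon$:

| Starting matrix | Range of $\varepsilon$ | $\alpha$ | $\beta$ |
|---|---|---|---|
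| Gaussian | $0\le\varepsilon<\sqrt m-\sqrt\ell$ | $\sqrt m-\sqrt\ell-\varepsilon$ | $\sqrt d+\sqrt m+\varepsilon$ |
| CountSketch | $0<\varepsilon<1$ | $\sqrt{1-\varepsilon}$ | $\sqrt d$ |

Let $G_N$ consist of the first $N$ rows of $G$, and define

$$\tau=\sqrt{d-\ell}\,\frac\beta\alpha,\qquad \rho=\frac{4\tau}{2^{\nu}},\qquad \Omega_N=\{\sigma_N(G_N)\ge\alpha,\ \|G\|_2\le\beta\}.$$

**Lemma 3 (Uniform bound).** *Let $\sigma=1$ and $\ell\le N\le d$. On the event $\Omega_N$,*
$$\mu\le\max\{1,\tfrac{25}{16}\lambda_{N+1}\}+\rho^2 .$$

### A. Error Bounds for GA-BKIFD

**Theorem 1 (Covariance error of GA-BKIFD).** *Let $0\le\varepsilon<\sqrt m-\sqrt\ell$ and $\eta\in(0,1)$. For every $A$, with probability at least $1-2se^{-\varepsilon^2/2}-\eta$,*

$$\|A^TA-B^TB\|_2\le\Big(s(1+\rho)^2+\tfrac25\sqrt{s\log(1/\eta)}\Big)\sigma^2+\Delta_k .$$

### B. Error Bounds for CS-BKIFD

**Theorem 2 (Covariance error of CS-BKIFD).** *Let $\varepsilon,p,\eta\in(0,1)$ and $m\ge(\ell^2+\ell)/(\varepsilon^2p)$. For every $A$, with probability at least $1-sp-\eta$,*

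$$\|A^TA-B^TB\|_2\le\Big(s(1+\rho^2)+\tfrac94+\tfrac25\sqrt{s\log(1/\eta)}\Big)\sigma^2+\Delta_k .$$

### C. Comparison with the Existing Analysis

Theorems 1 and 2 of [1] assume $\sigma_\ell(A)\ge(1+\gamma)\sigma_{\ell+1}(A)$ with $\gamma>0$. With the same probabilities as above, they assert

$$\|A^TA-B^TB\|_2\le(1+\delta)\Big(s+\tfrac43L+\sqrt{2sL}\Big)\sigma^2+\Delta_k, \tag{1}$$

where

$$L=\log(2d/\eta),\qquad 1+\delta=\big(1+4\tau\,2^{-\nu\min\{\sqrt\gamma,1\}}\big)^2 .$$

For every $\gamma>0$ we have $1+\delta\ge(1+\rho)^2$. Since $L\ge\max\{1,\log(1/\eta)\}$, we also have

$$\tfrac94+\tfrac25\sqrt{s\log(1/\eta)}\le\tfrac43L+\sqrt{2sL}.$$

Hence Theorems 1 and 2 imply (1), with its constants, in both cases.

The projection error corollaries of [1] follow too. Let $\Pi_A,\Pi_B$ project onto the top $k$ right singular vectors of $A,B$, and put $E=A^TA-B^TB\succeq0$. Then

$$\|A-A\Pi_B\|_F^2-\|A-A_k\|_F^2=\operatorname{tr}\big(A^TA(\Pi_A-\Pi_B)\big)\le\operatorname{tr}\big(E(\Pi_A-\Pi_B)\big)\le k\|E\|_2 .$$

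**Remark 1.** Suppose that every batch has relative gap at least $\gamma$, as the proof in [1] requires, and put $\theta=\min\{\sqrt\gamma,1\}$. The ratio $T_\nu(x)/x$ is nondecreasing for $x\ge1$, and at $x=1+\theta^2$ it is at least $(1+\theta)^\nu/4\ge2^{\nu\theta}/4$. Apply Lemma 2 with $r=N=\ell$, $h=0$ and $c^2=\lambda_{\ell+1}$ to the columns of $GG_\ell^\dagger$. On $\Omega_\ell$ this gives $\mu\le(1+\delta)\sigma^2$, so Lemma 1 bounds the error by $s(1+\delta)\sigma^2+\Delta_k$. Thus Lemma 3, Lemma 5 and Hoeffding's inequality are needed only for batches without a gap.

**Remark 2.** The condition $\varepsilon<\sqrt m-\sqrt\ell$ is implicit in [1], whose proof divides by the lower bound $\alpha$. It cannot be omitted from (1). Take $d=m=4$, $\ell=3$, $k=1$, $q=5$, $\varepsilon=10$, and two batches with Gram matrices $\operatorname{diag}(4,6,6,5)$ and $\operatorname{diag}(6,0,0,0)$. Then $\tau<0$, and an admissible $\gamma\approx0.053$ makes $1+\delta=0$. Almost surely both compressions are exact truncated SVDs and $B=0$. The error is then $10$, whereas $\Delta_1=17/2$.

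## V. Conclusion

Charging the compression and shrinkage errors of r-BKIFD to the same trace turns its analysis into a scalar problem. This replaces the structural and matrix concentration theorems used in [1] by direct calculations, and proves the stated bounds without a singular value gap.

## Appendix: Proofs

*Proof of Lemma 1.* Each $M_i$ has the form $C^T(I-ZZ^T)C$, so $M_i\succeq0$. For $i\ge2$ let

$$D_i=B_{i-1}^TB_{i-1}+P_i^TP_i-B_i^TB_i=\hat V\min(\Sigma^2,\Sigma_{\ell\ell}^2I)\hat V^T .$$

Then $D_i\succeq0$ and $\|D_i\|_2=\lambda_\ell(D_i)$. By telescoping,

$$E:=A^TA-B^TB=\sum_iM_i+\sum_iD_i\succeq0 .$$

Let $W$ consist of the last $d-k$ right singular vectors of $A$. By Cauchy interlacing, $\operatorname{tr}(W^TRW)\ge(\ell-k)\lambda_\ell(R)$ for every $R\succeq0$. Apply this to each summand of $E$ and use $E\preceq A^TA$:

$$\sum_i\lambda_\ell(M_i)+\sum_i\|D_i\|_2\le\frac{\operatorname{tr}(W^TEW)}{\ell-k}\le\frac{\|AW\|_F^2}{\ell-k}=\Delta_k .$$

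Since $P_i$ has rank at most $\ell$, Weyl's inequality gives $\lambda_\ell(M_i)\ge b_i$. The claim now follows from $\|E\|_2\le\sum_i\mu_i+\sum_i\|D_i\|_2$. ∎

*Proof of Lemma 2.* (a) We may assume $\mu>0$. Then $\mu=\|(I-ZZ^T)C\|_2^2=\|x^TC\|_2^2$ for a unit vector $x$ orthogonal to the columns of $Z$. Let $Z_r$ consist of the first $r$ columns of $Z$. Ky Fan's maximum principle gives

$$\mu+\|Z_r^TC\|_F^2\le\lambda_1+\dots+\lambda_{r+1}.$$

By construction, $\|Z_r^TC\|_F^2$ is the sum of the $r$ largest squared singular values of $Q^TC$. The same principle therefore gives

$$\|Z_r^TC\|_F^2\ge\sum_{j\le r}\|Q^TCv_j\|_2^2\ge\sum_{j\le r}\big(\lambda_j-\operatorname{dist}(Cv_j,\mathcal K)^2\big).$$

Subtracting proves (a).

(b) Write $T_{\nu-2h}(x/c)=x\phi(x^2)$, where $\phi$ has degree $q-h$. Since $(CC^T)^tCX=CV\Lambda^tG$, the vector $CV\phi(\Lambda)w/\phi(\lambda_j)$ lies in $\mathcal K$. It differs from $Cv_j$ by

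$$CV\phi(\Lambda)(w-e_j)/\phi(\lambda_j).$$

The columns of $CV\phi(\Lambda)$ are orthogonal, and those of index $t>N$ have norm $|T_{\nu-2h}(\sqrt{\lambda_t}/c)|\le1$. So the difference has norm at most $\|w-e_j\|_2/\phi(\lambda_j)$, as claimed. ∎

We record two consequences of $T_a(x)\ge\frac12(x+\sqrt{x^2-1})^a$, valid for $x\ge1$. The base is at least $8x/5\ge2$ when $x\ge5/4$, and at least $9x/5\ge3$ when $x\ge5/3$. Hence

$$T_\nu(x)\ge\frac{2^\nu x}{4}\quad(x\ge\tfrac54),\qquad\quad T_{\nu-2}(x)\ge\frac{3^\nu x^2}{50}\quad(x\ge\tfrac53,\ \nu\ge5). \tag{2}$$

Note also that $\lambda_{\ell+1}\le\sigma^2$ for every batch, because $C^TC\preceq A^TA$.

*Proof of Lemma 3.* Put $c=\max\{4/5,\sqrt{\lambda_{N+1}}\}\le1$. Let $r$ count the eigenvalues $\lambda_j>25c^2/16$. This threshold is at least $1$, so $r\le\ell$.

Let $w_j$ be the $j$th column of $GG_N^\dagger$. The first $N$ rows of this matrix form the identity, and each other row has norm at most $\beta/\alpha$. Thus $\sum_{j\le r}\|w_j-e_j\|_2^2\le\tau^2$. Lemma 2 with $h=0$, together with (2), gives

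$$\mu\le\tfrac{25}{16}c^2+(4c\,2^{-\nu})^2\tau^2\le\tfrac{25}{16}c^2+\rho^2.\qquad∎$$

*A step common to both theorems.* Suppose first that $\sigma=0$. On $\Omega_\ell$, the matrix $CX$ has the same range as $C$, which has dimension at most $\ell$. So $\mu=0$, and Lemma 1 gives the desired bound whenever $\Omega_\ell$ holds for all batches.

Otherwise rescale so that $\sigma=1$, and define the *excess* of a batch by

$$\xi=\mathbf 1_{\Omega_\ell}\,(\mu-b-1-\rho^2)_+ .$$

Lemma 3 with $N=\ell$ gives

$$0\le\xi\le(\tfrac9{16}-b)_+ . \tag{3}$$

The excesses $\xi_1,\dots,\xi_s$ are independent. Hoeffding's inequality [17] states that a sum of $s$ independent variables in $[0,a]$ exceeds its mean by more than $a\sqrt{s\log(1/\eta)/2}$ with probability at most $\eta$. Take $a=9/16$ and apply Lemma 1. We obtain

$$\|A^TA-B^TB\|_2\le\Delta_k+s(1+\rho^2)+\sum_i\mathbb E\xi_i+\tfrac25\sqrt{s\log(1/\eta)}, \tag{4}$$

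except with probability at most $\eta$ plus the sum of $\mathbb P(\Omega_\ell^c)$ over the batches. It remains to bound $\mathbb P(\Omega_\ell^c)$ and $\mathbb E\xi$ for one batch. In the Gaussian case, $G$ is itself a Gaussian matrix, and the next two lemmas do this.

**Lemma 4 ([9, Theorem II.13]).** *Let $H$ be an $a\times a'$ Gaussian matrix with $a\ge a'$, and let $\varepsilon\ge0$. Each of the events $\sigma_1(H)>\sqrt a+\sqrt{a'}+\varepsilon$ and $\sigma_{a'}(H)<\sqrt a-\sqrt{a'}-\varepsilon$ has probability at most $e^{-\varepsilon^2/2}$.*

**Lemma 5.** *If $X$ is Gaussian and $f:=m-\ell\ge3$, then $\mathbb E\xi\le2\rho$.*

*Proof.* By (3) we may assume $b<9/16$ and $\rho<1/2$. Since $\tau\ge1$ and $\nu$ is odd, this forces $\nu\ge5$. Let $N=\min\{2\ell,d\}$, and let $r\le\ell$ count the eigenvalues $\lambda_j>1+b$. By Lemma 2(a),

$$\xi\le\mathbf 1_{\Omega_\ell}\sum_{j\le r}\operatorname{dist}(Cv_j,\mathcal K)^2. \tag{5}$$

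Fix $j\le r$. We construct a vector $w$ for Lemma 2(b) with $h=1$.

Let $g_t^T$ be the rows of $G$. Let $Y$ consist of rows $\ell+1,\dots,N$, and put $\Lambda'=\operatorname{diag}(\lambda_{\ell+1},\dots,\lambda_N)$. Almost surely $YY^\dagger=I$. Hence the affine matrix function

$$\Psi(x)=(I-Y^\dagger Y)+Y^\dagger(xI-\Lambda')(\lambda_jI-\Lambda')^{-1}Y$$

satisfies $\Psi(\lambda_j)=I$, and $g_t^T\Psi(\lambda_t)=0$ for $\ell<t\le N$.

Let $\Pi$ be the orthogonal projector onto the common kernel of the $\ell-1$ rows $g_t^T\Psi(\lambda_t)$ with $t\le\ell$, $t\ne j$. Set

$$y=\frac{\Pi g_j}{\|\Pi g_j\|_2^2},\qquad w=\big(g_t^T\Psi(\lambda_t)y\big)_{t=1}^d .$$

Then $w$ agrees with $e_j$ in its first $N$ coordinates, and $w\in\operatorname{range}[G,\Lambda G]$ because $\Psi$ is affine. If $b=0$, then $\lambda_t=0$ for $t>N$, so $Cv_j=CVw\in\mathcal K$ and $\xi=0$. Assume from now on that $b>0$, so that $N=2\ell$.

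To estimate $w$ we use $\mathbb E[1/\chi_a^2]=1/(a-2)$ twice.

- The projector $\Pi$ has rank $a\ge f+1$ and does not depend on $g_j$. Conditionally on the other rows, rotational symmetry gives
$$\mathbb E\,yy^T=\frac{\Pi}{a(a-2)}\preceq\frac{I}{f^2-1}.$$
- The norm of each column of $Y^\dagger$ is the reciprocal of the distance from the corresponding row of $Y$ to the span of the other rows. The squared distance is $\chi^2_{f+1}$, so $\mathbb E\|Y^\dagger\|_F^2=\ell/(f-1)$.

For $x\in[0,1]$, the diagonal matrix $(xI-\Lambda')(\lambda_jI-\Lambda')^{-1}$ has norm at most $1/b$. The two summands of $\Psi(x)$ have orthogonal ranges. On the event $\{\|Y\|_2\le\beta\}$, which contains $\Omega_\ell$, we therefore have

$$\|\Psi(x)\|_F^2\le f+\frac{\beta^2}{b^2}\|Y^\dagger\|_F^2\le\frac{\beta^2}{b^2}\big(1+\|Y^\dagger\|_F^2\big).$$

For $t>N$, the row $g_t$ is independent of $(Y,y)$. Averaging over $g_t$, then over $g_j$, and then over the remaining rows gives

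$$\mathbb E\big[\mathbf 1_{\|Y\|_2\le\beta}\,(g_t^T\Psi(\lambda_t)y)^2\big]\le\frac{\beta^2}{b^2}\cdot\frac{m-1}{(f-1)(f^2-1)}\le\frac{2m\beta^2}{b^2f^3}. \tag{6}$$

Since $\lambda_j/b>1+1/b>25/9$, Lemma 2(b) with $c=\sqrt b$ and (2) yield

$$\operatorname{dist}(Cv_j,\mathcal K)\le50\,b\,3^{-\nu}\|w-e_j\|_2 .$$

Substitute this into (5), and sum (6) over $t>N$ and $j\le r$. The powers of $b$ cancel:

$$\mathbb E\xi\le5000\cdot9^{-\nu}(d-\ell)\beta^2\,\frac{m\ell}{f^3}.$$

Finally, $u=\sqrt m+\sqrt\ell$ satisfies $f\ge\alpha u$ and $16m\ell\le u^4\le\beta u^3$. So $m\ell/f^3\le\beta/(16\alpha^3)$, and

$$\mathbb E\xi\le320\cdot8^{-\nu}\tau^3=5\rho^3\le2\rho.\qquad∎$$

*Proof of Theorem 1.* The statement is vacuous for $\varepsilon\le1$. For $\varepsilon>1$ we have $m>(\sqrt\ell+1)^2\ge\ell+3$, so Lemma 5 applies. Lemma 4, applied to $G$ and $G_\ell$ (transposed if necessary), gives $\mathbb P(\Omega_\ell^c)\le2e^{-\varepsilon^2/2}$. Insert both estimates into (4). ∎

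*Proof of Theorem 2.* We always have $\|G\|_2\le\|X\|_F=\beta$. Let $z_a^T$ be the rows of $[v_1,\dots,v_N]$, so that $\sum_az_az_a^T=I_N$. The matrix $XX^T$ has unit diagonal, and its entries above the diagonal are uncorrelated, with mean $0$ and variance $1/m$. Hence

$$\mathbb E\|G_NG_N^T-I\|_F^2=\frac1m\sum_{a\ne a'}\big(\|z_a\|_2^2\|z_{a'}\|_2^2+(z_a^Tz_{a'})^2\big)\le\frac{N^2+N}{m}.$$

By Markov's inequality, $\mathbb P(\Omega_\ell^c)\le p$, and $\mathbb P(\Omega_N^c)\le4p$ for $N=\min\{2\ell,d\}$.

If $b\ge9/16$, then $\xi=0$ by (3). Otherwise $\frac{25}{16}\lambda_{N+1}\le\frac{25}{16}b<1$, and Lemma 3 gives $\xi=0$ on $\Omega_N$. In either case $\mathbb E\xi\le\frac9{16}\cdot4p$. The statement is vacuous unless $sp<1$, and then $\sum_i\mathbb E\xi_i\le9/4$. Insert this into (4). ∎
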